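# Optimal Rates for Dual Expectile-Quantile Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual expectile-quantile regression (Jullien et al., 2025) represents a return distribution by $K$ expectiles and a mapper that assigns one of them to each of $K$ quantile fractions. Its existing guarantee is qualitative and concerns a single update: for a fixed bounded distribution whose CDF has finitely many jumps, the 1-Wasserstein error tends to zero. We show that this convergence can be arbitrarily slow.

We then remove the obstruction without storing more statistics, by respacing the expectile fractions and letting the mapper minimize the quantile loss. The error becomes at most $4.2(b-a)/K$ for every distribution on $[a,b]$. For every distribution with a finite mean, it decays as fast as that of the best approximation by equally weighted atoms. The associated dynamic programming scheme recovers the true return distributions as $K\to\infty$, at an explicit rate, whenever rewards are integrable. For the original operator, we prove recovery whenever rewards are integrable and bounded below, with the sharp rate $\log K/K$ for finitely supported rewards. With infinite-variance rewards, its error can grow with $K$.

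## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return through finitely many statistics (Bellemare et al., 2023). Quantiles can be used directly as samples in Bellman targets (Dabney et al., 2018). Expectiles are learned with a smoother loss, but using them as samples makes the estimated distribution collapse (Rowland et al., 2019).

Jullien et al. (2025) combine the two: they store expectiles and learn which expectile stands in for each quantile. Their main theorem states that the resulting projection converges on each fixed bounded distribution with finitely many CDF jumps. It gives no rate and excludes unbounded distributions. It also does not control repeated updates, where the distribution being projected depends on $K$.

We address these three points:

- We give a dual projection with the same number of statistics and an **explicit, optimal rate for every integrable distribution** (Theorem 2). We carry this bound through dynamic programming (Corollary 3).
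- For the **original projection**, we weaken the assumptions to a finite mean. We also prove that its iterates approach the true return distributions, with error $O(\log K/K)$ for finitely supported rewards (Theorem 4).
- We prove **lower bounds**. The original projection has no general rate, neither of our two changes suffices alone, and the original iteration can fail under heavy tails (Propositions 5–7).

## 2 Background

### 2.1 Distributional reinforcement learning

Fix a policy $\pi$ in a Markov decision process (MDP) with a finite set $\mathcal X$ of state-action pairs and discount $\gamma\in(0,1)$. The reward $R_x$ at $x$ is integrable and independent of the next pair $X'\sim P(\cdot\mid x)$. All distributions below have finite means.

The distributional Bellman operator maps $\eta=(\eta(x))_x$ to the laws of $R_x+\gamma Y$, where $Y\sim\sum_{x'}P(x'\mid x)\eta(x')$ is independent of $R_x$. We denote it by $\mathcal T^\pi$. It is a $\gamma$-contraction for the maximum over $x$ of $W_1(\mu,\nu)=\int|F_\mu-F_\nu|$, and its fixed point $\eta^\pi$ consists of the return distributions (Bellemare et al., 2023).

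Given a projection $\Pi$, dynamic programming computes $\mu_n=\mathcal T^\pi\eta_n$ and $\eta_{n+1}(x)=\Pi\mu_n(x)$. The errors $d_n=\max_xW_1(\eta_n(x),\eta^\pi(x))$ satisfy
$$d_{n+1}\le\gamma d_n+\max_xW_1(\Pi\mu_n(x),\mu_n(x)).\tag{1}$$
Dual projections are discontinuous, so we do not presume a fixed point. We study
$$\operatorname{Err}(\Pi)=\sup_{\eta_0}\ \limsup_{n\to\infty}d_n .$$

### 2.2 Quantile and expectile regression

Let $Z\sim\eta$ have CDF $F$ and mean $m$. Put
$$L(z)=\mathbb E(z-Z)_+=\int_{-\infty}^zF,\qquad U(z)=\mathbb E(Z-z)_+=\int_z^\infty(1-F),\qquad D=L+U.$$
Then $L(z)-U(z)=z-m$. The quantile $F^{-1}(\tau)=\inf\{z:F(z)\ge\tau\}$ minimizes the quantile loss
$$\rho_\tau=(1-\tau)L+\tau U.$$
The expectile $E_\eta(\tau)$, for $0<\tau<1$, is the unique root of $(1-\tau)L=\tau U$. It is monotone in $Z$ and commutes with translations (Newey and Powell, 1987; Bellini et al., 2014).

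Every projection below fixes Dirac masses, so we exclude them when analyzing one projection. The expectile function is then an increasing bijection from $(0,1)$ onto the interior of the convex hull of the support. Its inverse is $G=L/D$ (Jones, 1994). The function $G$ is locally Lipschitz, with $G(m)=1/2$ and
$$G'=\frac{F(1-G)+(1-F)G}{D}\quad\text{almost everywhere.}\tag{2}$$

### 2.3 The original dual projection

Throughout, $h=1/(2K)$ and $\tau_k=(2k-1)h$. Let $f(z)$ be the largest of $E_\eta(\tau_1),\dots,E_\eta(\tau_K)$ that does not exceed $z$, and set $f(z)=E_\eta(\tau_1)$ if there is none. The projection of Jullien et al. (2025) is
$$\Pi^K_{\mathcal M}\eta=\frac1K\sum_{k=1}^K\delta_{f(F^{-1}(\tau_k))}.$$
For a quantile below $E_\eta(\tau_1)$, their formula calls for the negative fraction $\tau_0$. Our convention uses the nearest stored expectile in that case.

Their Theorem 2 states that $W_1(\Pi^K_{\mathcal M}\eta,\eta)\to0$ if $\eta$ has bounded support and $F$ has finitely many discontinuities.

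## 3 Related Work

### 3.1 Distributional reinforcement learning

For bounded rewards, quantile dynamic programming has error $O(1/((1-\gamma)^2K))$ (Rowland et al., 2019; Bellemare et al., 2023). The recursion (1) is standard in these analyses; see also Gerstenberg et al. (2024). Bringas Miranda et al. (2026) show that this order is tight for quantiles. They also show that propagating moments saves a factor $1/(1-\gamma)$ for bounded returns. These results concern other representations. We know of no earlier rate or multi-step guarantee for a dual operator.

Best approximation by equally weighted atoms is studied by Xu and Berger (2019) and Bencheikh and Jourdain (2022), who relate its rate to the tails of the distribution. We use it as our benchmark. Our optimality proof extends the latter authors' comparison of $N$ and $N+1$ atoms to larger increments.

### 3.2 Expectile regression

Schulze Waltrup et al. (2015) recover quantiles numerically from a fine grid of expectiles. Rowland et al. (2019) impute samples from expectiles by root finding. The idea of a mapper trained with the quantile loss is due to Jullien et al. (2025). Our fractions come from the classical formula for the expectiles of the uniform distribution.

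## 4 Method

### 4.1 Choosing the fractions and the mapper

We store the expectiles
$$e_j=E_\eta(t_j),\qquad t_j=\frac{\tau_j^2}{\tau_j^2+(1-\tau_j)^2},\qquad j=1,\dots,K.$$
These fractions do not depend on $\eta$. Let $y_k$ be the smallest minimizer of $\rho_{\tau_k}$ over $\{e_1,\dots,e_K\}$, and define
$$\Pi^K_\star\eta=\frac1K\sum_{k=1}^K\delta_{y_k}.$$
The representation still consists of $K$ expectiles and $K$ indices. The mapper now minimizes the loss on which it is trained in the algorithm of Jullien et al., instead of rounding down.

### 4.2 Convergence rate of the new operator

Define
$$B=(\sqrt L+\sqrt U)^2,\qquad v=\frac{\sqrt L}{\sqrt L+\sqrt U},\qquad\varphi=\arcsin\sqrt F.$$
Our fractions are chosen so that $v(e_j)=\tau_j$. The following lemma controls the error between consecutive expectiles and needs no regularity of $F$.

**Lemma 1.** *Let $y<z$, and let $H$ be the average of $F$ over $[y,z]$. Then*
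$$(z-y)\sqrt{H(1-H)}\le\sqrt{B(y)B(z)}\,\big(v(z)-v(y)\big),\tag{3}$$
$$\int_y^z|F-H|\le(z-y)\sqrt{H(1-H)}\,\big(\varphi(z)-\varphi(y)\big).\tag{4}$$

All proofs are in the appendix. Our main result is stated in terms of the gap between the two tail means, known as the inter-expected-shortfall difference (Bellini et al., 2022):
$$\Lambda_K(\eta)=\frac1h\int_{1-h}^1F^{-1}-\frac1h\int_0^hF^{-1}.$$
Let $\operatorname{opt}_N(\eta)$ be the smallest $W_1$ error achievable with $N$ equally weighted, freely placed atoms.

**Theorem 2.** *For every $\eta$ with a finite mean and every $K\ge8$,*
$$W_1(\Pi^K_\star\eta,\eta)\ \le\ 4.2\,\frac{\Lambda_K(\eta)}{K}\ \le\ 135\max_{K\le N<3K}\operatorname{opt}_N(\eta).$$
*In particular, the error tends to zero. It is at most $4.2(b-a)/K$ if $\eta$ is supported on $[a,b]$, and at most $8.4\,(\mathbb E|Z-m|^p)^{1/p}K^{1/p-1}$ for every $p\ge1$.*

Thus, if equally weighted atoms can approximate $\eta$ at some nonincreasing rate, $\Pi_\star^K$ achieves that rate. Restricting the atoms to $K$ expectiles costs only a universal constant.

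For repeated updates, put $A_K=\max_x h^{-1}\int_{1-h}^1F^{-1}_{|R_x|}$. Integrability gives $A_K=o(K)$, and Hölder's inequality gives $A_K\le(2K)^{1/p}\max_x\|R_x\|_p$.

**Corollary 3.** *If all rewards lie in an interval of length $\Delta$ and $K\ge8$, then*
$$\operatorname{Err}(\Pi^K_\star)\le\frac{4.2\,\Delta}{(1-\gamma)^2K}.$$
*For arbitrary integrable rewards and $K\ge144/(1-\gamma)^2$,*
$$\operatorname{Err}(\Pi^K_\star)\le\frac{17A_K}{(1-\gamma)^2K},$$
*which tends to zero as $K\to\infty$.*

### 4.3 Convergence of the original operator

The guarantee of Jullien et al. can also be strengthened without changing their operator.

**Theorem 4.**

1. *For every $\eta$ with a finite mean, $W_1(\Pi^K_{\mathcal M}\eta,\eta)\to0$.*
2. *We have $\operatorname{Err}(\Pi^K_{\mathcal M})\to0$ under either of the following conditions:*
   - *(a) all rewards are bounded below;*
   - *(b) all rewards have finite variance and, at each $x$, either $\eta^\pi(x)$ is bounded below or $R_x$ is unbounded below.*
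3. *If all rewards are finitely supported, then $\operatorname{Err}(\Pi^K_{\mathcal M})=O(\log K/K)$, with a constant depending on the MDP and the policy.*

The assumption in part 1 is minimal, since expectiles require a finite mean. Parts 2 and 3 do not follow from part 1: a little mass in the left tail can cause a much larger mass to be rounded far down. Their proofs control this effect along the iteration.

## 5 Examples

### 5.1 The original projection has no rate

Slow convergence occurs even under the assumptions of the original theorem.

**Proposition 5.** *For every positive sequence $\varepsilon_K\to0$, there is a distribution $\eta$ on $[0,1]$ with continuous CDF such that $W_1(\Pi^K_{\mathcal M}\eta,\eta)\ge\varepsilon_K$ for infinitely many $K$.*

On the same distribution, $\Pi_\star^K$ has error at most $4.2/K$.

### 5.2 Both changes are needed

**Proposition 6.**

1. *Consider one state-action pair, $\gamma=1/2$, and rewards uniform on $\{0,1/2\}$. Let $K\ge64$, and let $\Pi$ map each $\mu$ to any distribution supported on $\{E_\mu(\tau_j)\}_{j\le K}$. Then $W_1(\Pi\eta^\pi,\eta^\pi)$ and $\operatorname{Err}(\Pi)$ are both at least $\log_2K/(896K)$.*
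2. *Keep the rounding rule of $\Pi^K_{\mathcal M}$, but use any $K$ fixed expectile fractions in $(0,1)$. For large $K$, the worst-case error over distributions on $[0,1]$ is at least $c\log K/K$, where $c>0$ is universal.*

The first part also shows that the rate in Theorem 4(3) is sharp.

### 5.3 Heavy tails

**Proposition 7.** *Let $\alpha\in[3/2,2]$. Consider one state-action pair, $\gamma=(2/5)^{1/\alpha}$, and $\mathbb P(R\le-s)=s^{-\alpha}$ for $s\ge1$. There is $c>0$ such that, for all large $K$ and every initialization, the iteration with $\Pi^K_{\mathcal M}$ satisfies*
$$\limsup_n d_n\ge cK^{2/\alpha-1}.$$

Taking $\alpha=2$ shows that finite variance in Theorem 4(2b) cannot be replaced by finiteness of all lower moments. For $\alpha<2$, the error diverges as statistics are added. On the same MDP, Corollary 3 gives $\operatorname{Err}(\Pi^K_\star)=O(K^{1/\alpha-1})$.

## 6 Conclusion

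With suitable fractions and a loss-minimizing mapper, the dual representation approximates every integrable distribution at the optimal equal-weight rate. It also supports dynamic programming with any integrable rewards. The original operator is consistent under broad conditions, but it can lose a logarithm, converge arbitrarily slowly, or fail under heavy tails.

Like the theorem they extend, our results concern exact projections. They do not cover sampled updates or neural approximation. We also leave open whether finite variance alone suffices in Theorem 4(2b).

# Appendix

Sections A–G prove the results in the order stated. A *cell* is an interval between consecutive stored expectiles. We use the odds $r_j=\tau_j/(1-\tau_j)$, which satisfy
$$\frac{r_{j+1}}{r_j}=1+\frac{4K}{(2j-1)(2K-2j-1)},\qquad1\le j<K.\tag{5}$$

## A Proof of Lemma 1

For nonnegative $p,p',q,q'$,
$$(p-p')(q-q')\le(\sqrt{pq}-\sqrt{p'q'})^2,\tag{6}$$
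because the difference of the two sides is $(\sqrt{pq'}-\sqrt{p'q})^2$. This is the two-term inequality of Aczél (1956).

Apply it to $(p,p',q,q')=(L(z),L(y),U(y),U(z))$. The left side is $(z-y)^2H(1-H)$. Since $L=v^2B$ and $U=(1-v)^2B$, the right side is $B(y)B(z)(v(z)-v(y))^2$. As $v$ is nondecreasing, (3) follows.

Next put $F_0=F(y)$ and $F_1=F(z)$. Averaging $(F-F_0)(F_1-F)\ge0$ gives the inequality of Bhatia and Davis (2000):
$$\frac1{z-y}\int_y^z(F-H)^2\le(H-F_0)(F_1-H).$$
Apply (6) with $p=H(1-F_0)$, $p'=(1-H)F_0$, $q=(1-H)F_1$ and $q'=H(1-F_1)$. This yields
$$(H-F_0)(F_1-H)\le H(1-H)\sin^2\big(\varphi(z)-\varphi(y)\big).$$
The Cauchy–Schwarz inequality and $\sin s\le s$ give (4). ∎

## B Proof of Theorem 2

**Step 1: the projected CDF.** Let $H_j$ be the average of $F$ on $[e_j,e_{j+1}]$. These averages are nondecreasing in $j$. They are the CDF values of the categorical projection onto the stored expectiles (Rowland et al., 2018). Since
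$$\rho_\tau(e_{j+1})-\rho_\tau(e_j)=(e_{j+1}-e_j)(H_j-\tau),$$
for $j<K$ we have $y_k\le e_j$ if and only if $\tau_k\le H_j$.

On $[e_j,e_{j+1})$, the CDF of $\Pi_\star^K\eta$ therefore equals $\#\{k:\tau_k\le H_j\}/K$, which is within $h$ of $H_j$. Moreover, every cell inside $[y_1,y_K]$ has $h\le H_j<1-h$.

**Step 2: the two extreme losses control the error.** We have $\rho_h(z)=L(z)-h(z-m)$ and $\rho_{1-h}(z)=U(z)+h(z-m)$. Define
$$\Lambda'=\frac{\rho_h(y_1)+\rho_{1-h}(y_K)}h=\frac{L(y_1)+U(y_K)}h+y_K-y_1.$$
Suppose $y_1<y_K$, and let $\lambda\in[h,1-h]$ be the average of $F$ on $[y_1,y_K]$. For $z$ in this interval, Cauchy–Schwarz and the convexity of $L$ and $U$ give
$$B(z)\le\frac{L(z)}\lambda+\frac{U(z)}{1-\lambda}\le\frac{L(y_1)}\lambda+(z-y_1)+\frac{U(y_K)}{1-\lambda}+(y_K-z)\le\Lambda'.$$
By (3), every cell inside $[y_1,y_K]$ satisfies
$$(e_{j+1}-e_j)\sqrt{H_j(1-H_j)}\le\Lambda'/K.\tag{7}$$
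Now sum (4) over these cells. The increments of $\varphi$ total at most $\arcsin1<1.6$, so
$$W_1(\Pi^K_\star\eta,\eta)\le L(y_1)+U(y_K)+h(y_K-y_1)+1.6\frac{\Lambda'}K=2.1\frac{\Lambda'}K.\tag{8}$$
This also holds when $y_1=y_K$, since the sum is then empty.

**Step 3: the grid at most doubles these losses.** We claim that $\min_j\rho_h(e_j)\le2\rho_h(z)$ for every $z$. The loss $\rho_h$ is proportional to $L+cU$, where $c=1/(2K-1)$. Also $L(e_j)=r_j^2U(e_j)$. Recall that $L$ is nondecreasing and $U$ is nonincreasing.

- If $z\le e_2$, then $(L+cU)(e_2)\le2cU(z)$, because $r_2^2=9/(2K-3)^2\le c$.
- If $z\ge e_{K-1}$, then $(L+cU)(e_{K-1})\le2L(z)$, because $c\le1\le r_{K-1}^2$.
- Otherwise $z\in[e_j,e_{j+1}]$ for some $2\le j\le K-2$. The denominator in (5) is at least $3(2K-5)\ge4K$, so $r_{j+1}\le2r_j$. If $L(z)\le2r_j^2U(z)$, then $L(e_j)\le L(z)$ and $U(e_j)\le2U(z)$. If not, then $U(e_{j+1})\le U(z)$ and $L(e_{j+1})\le4r_j^2U(z)\le2L(z)$.

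This proves the claim. The fractions are symmetric about $1/2$, so reflection gives the same claim for $\rho_{1-h}$.

Let $q=F^{-1}(h)$ and $q'=F^{-1}(1-h)$. Using $L(q)=\int_0^h(q-F^{-1})$ and the analogous formula for $U(q')$, we obtain
$$h\Lambda_K=\rho_h(q)+\rho_{1-h}(q')=L(q)+U(q')+h(q'-q)=\int\min(F,1-F,h).\tag{9}$$
Hence $\Lambda'\le2\Lambda_K$, and (8) gives the first inequality of the theorem.

By (9) and dominated convergence, $\Lambda_K/K\to0$. For support in $[a,b]$, we have $\Lambda_K\le b-a$. Hölder's inequality on the two tails, whose total probability is $1/K$, gives $\Lambda_K\le2K^{1/p}\|Z-m\|_p$.

**Step 4: optimality.** Write $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$. The CDF of $N$ equally weighted atoms takes values in $\mathbb Z/N$, so $N\operatorname{opt}_N\ge\int\langle NF\rangle$.

For $u\in[0,1/2]$, take $l=K$ if $u\le h$, and $l=\lfloor1/(2u)\rfloor$ otherwise. In both cases, $1\le l\le K$ and $\langle lu\rangle\ge\frac K2\min(u,h)$. Summing $\langle lu\rangle\le\langle Nu\rangle+\langle(N+l)u\rangle$ over $K\le N<2K$ gives
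$$\sum_{N=K}^{3K-1}\langle Nu\rangle\ge\frac{K^2}4\min(u,1-u,h).$$
By symmetry, this holds for all $u\in[0,1]$. Substitute $u=F(z)$ and integrate. By (9), $\sum_{N=K}^{3K-1}N\operatorname{opt}_N\ge K\Lambda_K/8$.

The weights $N$ sum to at most $4K^2$. Thus $\Lambda_K/K\le32\max_{K\le N<3K}\operatorname{opt}_N$, and $4.2\cdot32<135$. ∎

## C Proof of Corollary 3

All iterates after the first update are finitely supported, and projection does not enlarge the convex hull of a support. For bounded rewards, the length $w_n$ of the smallest interval supporting all the $\mu_n(x)$ therefore satisfies $w_{n+1}\le\Delta+\gamma w_n$. So $\limsup w_n\le\Delta/(1-\gamma)$, and Theorem 2 and (1) give the first bound.

In general, for $n\ge1$ let $M_n$ be the largest absolute value of an atom of $\eta_n$, and set $V_n=A_K+\gamma M_n$. The quantile function of $\mu_n(x)$ is within $\gamma M_n$ of that of $R_x$. Hence both tail means of $\mu_n(x)$ lie in $[-V_n,V_n]$, and so do $m$, $q$ and $q'$. In the notation of Appendix B, $\Lambda_K\le2V_n$ and $\Lambda'\le4V_n$.

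If $y_1=y_K$, then $|y_1-m|\le D(y_1)=h\Lambda'\le2V_n/K$.

If $y_1<y_K$, the first cell in $[y_1,y_K]$ has $H_j\ge h$, so its right endpoint is at least $q$. The last has $H_j<1-h$, so its left endpoint is at most $q'$. By (7), each has width at most $8V_n/\sqrt{2K-1}\le6V_n/\sqrt K$.

In both cases $M_{n+1}\le(1+6/\sqrt K)V_n$. The assumption on $K$ then gives
$$V_{n+1}\le A_K+\tfrac{1+\gamma}2V_n,\qquad\text{so}\qquad\limsup_n V_n\le\frac{2A_K}{1-\gamma}.$$
The projection error is at most $8.4V_n/K$, and (1) completes the proof. ∎

## D Proof of Theorem 4

### D.1 One projection

Let $K\ge2$ and $Z\sim\mu$. In this section, $e_j=E_\mu(\tau_j)$ and $\hat\mu=\Pi^K_{\mathcal M}\mu$.

The uniform law on the quantiles $F^{-1}(\tau_k)$ differs from $\mu$ by at most $h$ on every half-line. Since $f$ is nondecreasing,
$$|\hat\mu(I)-\mathbb P(f(Z)\in I)|\le h\quad\text{for every half-line }I.\tag{10}$$
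Both laws in (10) live on $[e_1,e_K]$, so their $W_1$ distance is at most $h(e_K-e_1)$.

The expectile equation gives
$$(1-2\tau_j)L(e_j)=\tau_j(m-e_j),\qquad(1-2\tau_j)U(e_{K+1-j})=\tau_j(e_{K+1-j}-m).\tag{11}$$
In particular, $h(e_K-e_1)\le L(e_1)+U(e_K)\le2h(e_K-e_1)$.

Define the rounding loss $\ell=\mathbb E[Z-f(Z);\,e_1\le Z<e_K]$. Then $\mathbb E|Z-f(Z)|=L(e_1)+U(e_K)+\ell$ and $\mathbb E(f(Z)-Z)_+=L(e_1)$. Consequently,
$$W_1(\hat\mu,\mu)\le3h(e_K-e_1)+\ell,\qquad L_{\hat\mu}\ge L_\mu-3h(e_K-e_1).\tag{12}$$

For $z\in[e_j,e_{j+1})$, the ratios $L(z)/L(e_j)$ and $U(e_j)/U(z)$ are both at least one, and their product is at most $r_{j+1}/r_j$. Since $z-e_j=L(z)-L(e_j)+U(e_j)-U(z)$, equation (5) gives
$$z-f(z)\le\Big(\frac{r_{j+1}}{r_j}-1\Big)D(z)\le\frac{8D(z)}{\min(j,K-j)}.\tag{13}$$

**Proof of part 1.** Fix $\mu$. As $K\to\infty$, the points $e_1$ and $e_K$ tend to the ends of the support, which may be infinite. Hence $L(e_1)+U(e_K)\to0$, and so $h(e_K-e_1)\to0$.

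For $z$ strictly between these ends, its cell index satisfies $j/K\to G(z)\in(0,1)$. Since $\mathbb ED(Z)\le2\mathbb E|Z|$, (13) and dominated convergence give $\ell\to0$. Now apply (12). ∎

### D.2 Proof of part 2

Constants $c,C>0$ depend only on the MDP and the policy. "Eventually" means for all sufficiently large $n$, with $K$ and $\eta_0$ fixed. All $o(1)$ terms refer to $K\to\infty$ and do not depend on $n$ or $\eta_0$.

**Three bounds on the iterates.** Set
$$M=1+\frac{\max_x\max\{|E_{R_x}(h)|,|E_{R_x}(1-h)|\}}{1-\gamma}.$$
If $|Y|\le s$, each expectile of $R_x+\gamma Y$ is within $\gamma s$ of that of $R_x$. Hence all stored expectiles eventually lie in $[-M,M]$.

The proof of part 1, applied to the rewards, shows that $M=o(K)$. Under finite variance, $M^2=o(K)$. This follows from (11), the bound $|z|L_{R_x}(z)\le\mathbb E[R_x^2;R_x\le z]\to0$ as $z\to-\infty$, and its right-tail analogue.

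Second, let $a_x$ be the lower endpoint of the support of $\eta^\pi(x)$. It satisfies
$$a_x=\operatorname{ess\,inf}R_x+\gamma\min_{x':P(x'\mid x)>0}a_{x'}.$$
The pairs with $a_x>-\infty$ form a set closed under transitions. On this set, the largest amount by which a support extends below $a_x$ contracts by $\gamma$ under $\mathcal T^\pi$, and projection does not increase it. Thus, eventually,
$$\eta_n(x)\text{ and }\mu_n(x)\text{ are supported on }[a_x-1/K,\infty).\tag{14}$$

Third, $L_{\mu_n(x)}(z)=\gamma\,\mathbb E L_{\eta_n(X')}((z-R_x)/\gamma)$. So $\mathcal T^\pi$ contracts $\max_x\sup_z(L_{\eta^\pi(x)}-L_{\eta_n(x)})(z)$ by $\gamma$. By (12), projection eventually adds at most $3M/K$. Thus, eventually,
$$L_{\mu_n(x)}\ge L_{\eta^\pi(x)}-CM/K.\tag{15}$$

**The rounding loss.** Fix an integer $J\ge2$, take $K\ge4J$, and consider $\mu=\mu_n(x)$ with $Z=R_x+\gamma Y$. By (11),
$$L(e_J)\le4JM/K,\qquad U(e_{K+1-J})\le4JM/K.$$
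Cells with $j>K-J$ therefore contribute at most $4JM/K=o(1)$ to $\ell$. By (13), cells with $J\le j\le K-J$ contribute at most $16\,\mathbb E|Z|/J$. It remains to treat $e_1\le Z<e_J$.

Suppose $a_x>-\infty$, which always holds under (a). By (15), $L_{\eta^\pi(x)}(e_J)=o(1)$. This function is positive and nondecreasing on $(a_x,\infty)$, so $e_J\le a_x+o(1)$. By (14), the remaining contribution is at most $e_J-e_1=o(1)$.

Otherwise (b) holds and $R_x$ is unbounded below. Fix $\beta>0$. By independence,
$$\mathbb P(Z<e_J,\ R_x\ge-\beta)\le\mathbb P(\gamma Y<e_J+\beta)\le\frac{L(e_J)}{\mathbb P(R_x\le-\beta-1)}.$$
Each displacement counted in $\ell$ is at most $2M$. This event therefore contributes at most $8JM^2/(K\,\mathbb P(R_x\le-\beta-1))=o(1)$. By (13) and independence, the event $R_x<-\beta$ contributes at most
$$8\,\mathbb E[|R_x|;R_x<-\beta]+8\,\mathbb P(R_x<-\beta)\,(\mathbb E|Y|+\mathbb E|Z|).$$

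Both $\mathbb E|Y|$ and $\mathbb E|Z|$ are at most $C+d_n$. Given $0<\varepsilon<1-\gamma$, choose $J$ and $\beta$ large, and then $K$ large. Equations (1) and (12) give, eventually,
$$d_{n+1}\le\gamma d_n+\varepsilon(1+d_n).$$
Hence $\operatorname{Err}(\Pi^K_{\mathcal M})\le\varepsilon/(1-\gamma-\varepsilon)$ for all large $K$. ∎

### D.3 Proof of part 3

Here $M=O(1)$. By (1) and (12), it suffices to show that $\ell\le C\log K/K$ eventually, at every pair.

Translate all distributions at $x$ by $-a_x$. This commutes with projection and replaces the reward by the *gap*
$$\xi=R_x+\gamma a_{X'}-a_x\ge0.$$
Gaps take finitely many values, and from every pair the gap vanishes with probability at least some $p_0>0$. Eventually all supports lie in $[-1/K,C]$.

Let $P_0(x,x')=\mathbb P(\xi=0,X'=x'\mid x)$. Let $u_x(k)=(P_0^k\mathbf 1)(x)$ be the probability that the first $k$ gaps vanish. Then
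$$p_0u_x(k)\le u_x(k+1)\le u_x(k).$$

Call $x$ *degenerate* if its return is deterministic. Its gaps then vanish and its successors are degenerate. The supports at such pairs shrink geometrically, so $\ell\to0$ there as $n\to\infty$.

Choose $g>0$ with $2g$ smaller than every positive gap and every nondegenerate mean return. By part 2, for large $K$ the mean $m$ of $\mu_n(x)$ eventually exceeds $g$ at every nondegenerate $x$.

**Step 1: spacing near the lower endpoint.** The true return is at most $C\gamma^k$ when the first $k$ gaps vanish. For a suitable constant $k_0$, it is thus at most $g\gamma^k/8$ with probability at least $u_x(k+k_0)\ge p_0^{k_0}u_x(k)$. Hence
$$L_{\eta^\pi(x)}(g\gamma^k/4)\ge c\gamma^ku_x(k).$$

For a large constant $J$ and $K\ge J$, let $k_x$ be the largest $k\ge0$ with $\gamma^ku_x(k)\ge J/K$. Then $k_x\le C\log K$.

Let $x$ be nondegenerate and $k\le k_x$. If $J$ is large enough, (15) gives $L_{\mu_n(x)}(g\gamma^k/4)\ge c\gamma^ku_x(k)$. Since $L(z)\le(z+1/K)F(z)$ and $1/K\le\gamma^k$, we get $F_{\mu_n(x)}(g\gamma^k/4)\ge cu_x(k)$. By (2), $G'\ge cu_x(k)$ on $[g\gamma^k/4,m]$. Consequently, every closed subinterval of $[g\gamma^k/4,m]$ of length
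$$\lambda_{x,k}=\frac{C_1}{Ku_x(k)}\tag{16}$$
contains a stored expectile. The constant $C_1$ does not depend on $J$.

Define
$$s_0=g,\qquad s_{k+1}=\gamma\Big(s_k-\sum_{x:\,k_x\ge k}\lambda_{x,k}\Big).$$
For $k\le k_x$ we have $\lambda_{x,k}/\gamma^k\le C_1\gamma^{k_x-k}/J$. Fix $J$ large enough that also $J\ge2C_1|\mathcal X|/(g(1-\gamma))$. Then $(s_k)$ is decreasing and $g\gamma^k/2\le s_k\le g\gamma^k$.

For nondegenerate $x$ and $k\le k_x$, the interval $[s_{k+1}/\gamma,s_k]$ contains a stored expectile. Hence, for all $k\ge0$,
$$z\ge s_{\min(k,k_x)}\quad\Longrightarrow\quad f(z)\ge s_{k+1}/\gamma.\tag{17}$$

**Step 2: mass near the lower endpoint.** Put $b_x(k)=\limsup_n\mu_n(x)((-\infty,s_k))$ for nondegenerate $x$, and $b_x(k)=1$ for degenerate $x$. For large $K$, a positive gap produces a value of at least $2g-1/K\ge g$. So (10) and (17) imply
$$b_x(k+1)\le h+\sum_{x'}P_0(x,x')\,b_{x'}(\min(k,k_{x'})).$$

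To unroll this recursion, run the chain from $x$ with a counter starting at $k$. On each transition to a pair $x'$, decrease the counter by one and then cap it at $k_{x'}$. By induction on $k$, $b_x(k)$ is at most $kh$ plus the probability that all gaps vanish until the counter reaches zero.

That event requires either that the first $k$ gaps vanish, or that the $k_{x'}$ gaps following the first arrival at some $x'$ vanish. The Markov property gives
$$b_x(k)\le kh+u_x(k)+\sum_{x'}u_{x'}(k_{x'}),$$
where the sum is over pairs reachable from $x$ through zero gaps.

Each term of the sum is at most $Cu_x(k_x)$:

- If $k_{x'}\ge k_x$, choose $l$ with $P_0^l(x,x')>0$. Then $u_x(k_x)\ge u_x(k_x+l)\ge P_0^l(x,x')u_{x'}(k_{x'})$.
- If $k_{x'}<k_x$, maximality gives $\gamma^{k_{x'}+1}p_0u_{x'}(k_{x'})<J/K\le\gamma^{k_x}u_x(k_x)$. Hence $p_0u_{x'}(k_{x'})\le u_x(k_x)$.

Also $kh\le C\gamma^{-k}/K\le Cu_x(k)$ for $k\le k_x$. We conclude that
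$$b_x(k)\le Cu_x(k)\qquad(k\le k_x).\tag{18}$$

**Step 3: summing the loss.** Fix a nondegenerate $x$. Using (16) and (18), each of the following regions eventually contributes at most $C/K$ to $\ell$.

- On $Z<s_{k_x}$, the displacement is at most $C\gamma^{k_x}$ and the mass is at most $Cu_x(k_x)$. By maximality, $\gamma^{k_x}u_x(k_x)\le J/(p_0\gamma K)$.
- On each $[s_{k+1},s_k)$ with $k<k_x$, the displacement is at most $\lambda_{x,k+1}$ and the mass is at most $Cu_x(k)$.
- On $[g,m]$, the displacement is at most $\lambda_{x,0}=C_1/K$.
- On the cell containing $m$, the displacement is at most $C/K$ by (13).

There are $O(\log K)$ such regions.

The remaining cells lie above $m$, where (2) gives $G'\ge c(1-F)$. Put $S=1-F+h$. Then $\int_{e_j}^{e_{j+1}}S\le C/K$ on each of these cells. Using $1-1/s\le\log s$, the contribution of such a cell is at most
$$\int_{e_j}^{e_{j+1}}\big(S(z)-S(e_{j+1})\big)\,dz\le\frac CK\log\frac{S(e_j)}{S(e_{j+1})}.$$
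These terms telescope to at most $(C/K)\log(1+2K)$. ∎

## E Proof of Proposition 5

Let $z_i=100^{-i}$ and $p_1=1/8$. Inductively choose $0<p_{i+1}\le p_i/2$ so small that $\varepsilon_K\le p_iz_i/4$ whenever $K\ge1/p_{i+1}$. Put $P_i=\sum_{l>i}p_l\le2p_{i+1}$ and $z_i'=z_i(1+P_i/10)$.

Spread mass $p_i$ uniformly on each $[z_i,z_i']$. Spread the remaining mass, which is at least $3/4$, uniformly on $[1/2,1]$. The resulting CDF is continuous, and
$$0.48P_iz_i\le L(z_i/2)\le0.5P_iz_i,\qquad L(z_i')\le1.1P_iz_i.$$
The function $D$ is 1-Lipschitz and at least $1/2$ on $[0,0.02]$. Hence $G(z_i/2)\le P_iz_i$ and $G(z_i')\le2.5\,G(z_i/2)$.

Take $K=\lceil1/(2G(z_i/2))\rceil$. Then $K\ge1/p_{i+1}\ge16$, and
$$\tau_1\le G(z_i/2),\qquad G(z_i')<\frac{2.5}{2(K-1)}\le\tau_2.$$
Thus $f\le z_i/2$ on $(-\infty,z_i']$. By (10), the projected CDF exceeds $F$ by at least $p_i-h\ge p_i/2$ throughout $[z_i/2,z_i)$. The error is therefore at least $p_iz_i/4\ge\varepsilon_K$. These values of $K$ tend to infinity with $i$. ∎

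## F Proof of Proposition 6

**Part 1.** The return distribution $\eta^\pi$ is uniform on $[0,1]$. Suppose $W_1(\mu,\eta^\pi)\le K^{-1/2}\le1/8$. The functions $L$ and $D$ of the two laws then differ by at most $K^{-1/2}$. For $z\in[K^{-1/4},1]$, this gives
$$G_\mu(z)\le\frac{z^2/2+K^{-1/2}}{1/4-1/8}\le12z^2.$$
The stored expectiles therefore cut $[z/2,z]$ into at most $14Kz^2$ intervals.

On one such interval of length $w$, the distance to the set of stored expectiles integrates to at least $w^2/4$. By Cauchy–Schwarz, its integral over $[z/2,z]$ is at least $1/(224K)$. Summing over $z=2^{-i}\ge K^{-1/4}$, with $i\ge0$, gives
$$W_1(\Pi\mu,\eta^\pi)\ge\frac{\log_2K}{896K}.$$
This applies to $\mu=\eta^\pi$. It also applies to $\mu=\mu_n$ unless $d_n>K^{-1/2}$. Hence $\max(d_n,d_{n+1})\ge\log_2K/(896K)$ for every $n$.

**Part 2.** Let $o_1<\dots<o_K$ be the odds of the chosen fractions. Consider
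$$\eta=\epsilon\delta_0+(\tfrac12-\epsilon)\delta_{1/2}+\tfrac12\delta_1,\qquad0\le\epsilon\le\tfrac14.$$
If $o_1\ge K^{-1/2}$, take $\epsilon=0$. The smallest stored expectile is $\frac12+\frac{o_1}{2(1+o_1)}$, so the error is at least $K^{-1/2}/8$.

Otherwise put $\delta=\log(\sqrt K/2)/K$. Some interval $(o,oe^\delta)\subset[K^{-1/2},1/2]$ contains none of the odds. Choose $2\epsilon=oe^{\delta/2}$.

The ratio $L/U$ equals $2\epsilon$ at $1/2$, and its logarithmic derivative on $(1/4,1/2)$ is at most $8$. Hence $1/2$ is rounded down by at least $\delta/16$. The argument for (10) holds for any expectile fractions, so the error is at least $(1/4-h)\delta/16$. ∎

## G Proof of Proposition 7

Define $\sigma$ by $\sigma^{-\alpha}=(\alpha-1)h$. Then $\sigma h\to0$ and $\sigma^2h\asymp K^{2/\alpha-1}$. For $\theta\sigma\ge1$,
$$L_R(-\theta\sigma)=\theta^{1-\alpha}\sigma h,\qquad F_R(-\theta\sigma)=(\alpha-1)\theta^{-\alpha}h.$$
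Fix a small constant $\delta>0$ and take $K$ large. Suppose, for a contradiction, that $d_n\le\delta^2\sigma^2h$ eventually. We show that the lowest atom then gains mass at every step.

Since $R\le-1$, all atoms are eventually negative. Let $a_n$ be the lowest atom of $\eta_n$, and $N_n/K$ its mass. Let $Y\sim\eta_n$ and $Z^\pi\sim\eta^\pi$. An optimal coupling and Markov's inequality give
$$\mathbb P(Y<-\delta\sigma)\le\mathbb P(Z^\pi<-\delta\sigma/2)+\frac{2d_n}{\delta\sigma}\le3\delta\sigma h.\tag{19}$$
Here the first term is $o(1/\sigma)$ by integrability, and $1/\sigma=O(\sigma h)$ because $\alpha\le2$.

Let $F,L,D,G$ and $e_j=E_{\mu_n}(\tau_j)$ refer to $\mu_n$. Uniformly in $z$, we have $|D(z)-|z||\le C+d_n=o(\sigma)$. Also $L(z)=\mathbb EL_R(z-\gamma Y)\ge L_R(z)$. If $z\le\gamma a_n$, then (19) and $L_R(0)\le3$ give
$$L(z)\le L_R(z+\delta\sigma)+9\delta\sigma h.$$
Choosing first $\delta$ small and then $K$ large, we obtain for all $\theta\in[1/2,2]$:
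$$G(-\theta\sigma)\ge0.99\,\theta^{-\alpha}h,\qquad G(z)\le1.01\,\theta^{-\alpha}h\ \text{ if }z\le\min(-\theta\sigma,\gamma a_n).\tag{20}$$
Taking $\theta=0.99$ and $\theta=1.01$ yields
$$\min(-1.01\sigma,\gamma a_n)\le e_1\le-0.99\sigma.$$
Since $a_{n+1}\ge e_1$, eventually $a_n\ge-1.01\sigma$.

Now put $z_n=\gamma\min(a_n,-0.99\sigma)$. Then $z_n=-\theta\sigma$ with $\theta\in[0.99\gamma,1.01\gamma]\subset[1/2,2]$, and $2.4\le\theta^{-\alpha}\le2.6$. By (20), $G(z_n)<3h$, so $z_n<e_2$. Every quantile at or below $z_n$ is therefore sent to $e_1$.

Moreover, $F(z_n)\ge F_R(z_n)\ge1.2h$. So the first quantile is sent to $e_1$, and $a_{n+1}=e_1\le-0.99\sigma$.

From the next step onward, $z_n=\gamma a_n$, and (19) gives $N_n/K\le1/6$. Since $R<0$, all the mass at $a_n$ lands below $z_n$. Hence
$$F(z_n)\ge\frac{N_n}K+\Big(1-\frac{N_n}K\Big)1.2h\ge\frac{N_n}K+h=\tau_{N_n+1}.$$
The first $N_n+1$ quantiles are thus sent to $e_1$, so $N_{n+1}\ge N_n+1$ at every subsequent step. This contradicts $N_n\le K$. Therefore $\limsup_n d_n\ge\delta^2\sigma^2h\ge cK^{2/\alpha-1}$. ∎
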